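# The Exact Price of Unknown Variances in Regression with Two or More Observations per Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ sources reports $t$ noisy linear measurements of a vector $\beta\in\mathbb R^d$. Every source has its own unknown noise variance, and at least $m$ of the variances are at most 1. For $t=2$, Chaudhary and Bhaskara obtained sub-constant error once $m$ exceeds roughly $n^{5/6}$, in time $n^{O(d)}$.

We determine the minimax risk, including its leading constant, for every $t\ge2$ and all $m\ge d\,\mathrm{polylog}(n)$. For i.i.d. measurements with light tails, it is $(1+o(1))P_t(n/m)$ times the risk with known variances, where $P_t$ is given by a Fisher information problem. For two observations this price is unbounded: $P_2(\kappa)\sim\frac12\sqrt{\log\kappa}$. For $t\ge3$ it is at most $t/(t-2)$. A polynomial-time algorithm attains the optimal constant to within any fixed factor $1+\varepsilon$. Its guarantee extends to every linear functional of $\beta$ and every fixed design of small leverage.

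## 1 INTRODUCTION

When regression data come from sources of unequal quality, one would like to weight each source by its inverse variance. With only one or two observations per source, these variances cannot be estimated reliably. The *subset-of-signals* model of Liang and Yuan [2020] measures what is lost. It promises that $m$ of the $n$ sources have variance at most 1, without identifying them or restricting the others.

Chaudhary and Bhaskara [2026] studied regression in this model. Their main theorem uses two observations per source. It gives error $\tilde O(d^3(n^5/m^6)^{1/3})$ for $m\ge n^{5/6}$, in time $n^{O(d)}$. They asked for a treatment of large $d$, for guarantees at smaller $m$, for bounds that depend on all the variances, and for lower bounds. We address all four questions, and find the optimal risk up to a factor $1+o(1)$.

### 1.1 OUR RESULTS

**Problem Setup.** Fix $t\ge2$. Source $i\in[n]$ supplies a matrix $X_i\in\mathbb R^{t\times d}$, whose rows are its measurements, and the vector
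$$y_i=X_i\beta+\eta_i,\qquad \eta_i\sim\mathcal N(0,\sigma_i^2I_t).\tag{1}$$
The $\eta_i$ are independent of each other and of the measurements. A source is *good* if $\sigma_i\le1$. At least $m$ sources are good.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_t)$. For a measure $\nu$ on $(0,\infty)$, put $f_\nu=\int\varphi_\sigma\,d\nu(\sigma)$ and $I(\nu)=\frac1t\int|\nabla f_\nu|^2/f_\nu$. For $\kappa\ge1$, define the *price* $P_t(\kappa)$ by
$$\frac1{P_t(\kappa)}=\inf\big\{I(\nu):\ \nu((0,1])\ge1,\ \ \nu((0,\infty))\le\kappa\big\}.\tag{2}$$
We show in Section 3 that
$$P_2(\kappa)=\big(\tfrac12+o(1)\big)\sqrt{\log\kappa}\quad(\kappa\to\infty),\qquad 1\le P_t(\kappa)\le\frac t{t-2}\quad(t\ge3).\tag{3}$$

Our first result uses the assumptions of Chaudhary and Bhaskara, which are recalled in Section 2.

**Theorem 1.1.** *Suppose Assumptions 1 and 2 hold with constant $c$, $n$ is large, and $m\ge(8t/c^2)\,d\log^8n$. A polynomial-time algorithm returns, with probability at least $0.99$, an estimate with*
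$$|\hat\beta-\beta|=O\Big(\frac{d\,\log^{1/4}(en/m)}{\sqrt m}\Big)\ \text{ if }t=2,\qquad |\hat\beta-\beta|=O\Big(\frac d{\sqrt m}\Big)\ \text{ if }t\ge3.$$
*Whenever all sources share one measurement distribution, no estimator improves these bounds by more than a constant factor.*

In this range of $m$, vanishing error with two observations is therefore possible exactly when $m\gg d^2\sqrt{\log(en/m)}$. The factor $d^2$ comes from the normalization $|x|\le1$ and is present even with known variances.

Our main result gives the constant. Suppose all rows are i.i.d. copies of a vector $x$, with $\Sigma=\mathbb E\,xx^\top$ invertible. For a nonzero matrix $W\succeq0$, let
$$\mathcal R=\inf_{\hat\beta}\ \sup_{\beta,\sigma}\ \mathbb E\min\Big\{(\hat\beta-\beta)^\top W(\hat\beta-\beta),\ \operatorname{tr}(W\Sigma^{-1})\Big\}.$$
The supremum is over all $\beta\in\mathbb R^d$ and all variance vectors with at least $m$ good sources. To first order, the corresponding risk with known variances is $\operatorname{tr}(W\Sigma^{-1})/(tm)$. The cap on the loss is $tm$ times larger, and serves to control events of polynomially small probability.

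**Theorem 1.2.** *Suppose $x^\top\Sigma^{-1}x\le B$ almost surely and $m\ge2B\log^8n$. As $n\to\infty$, uniformly in $d$, $m$, $W$ and the law of $x$,*
$$\mathcal R=(1+o(1))\,P_t(n/m)\,\frac{\operatorname{tr}(W\Sigma^{-1})}{tm}.$$
*In particular, if $t=2$ and $n/m\to\infty$, then*
$$\mathcal R=(1+o(1))\,\frac{\sqrt{\log(n/m)}}{4m}\,\operatorname{tr}(W\Sigma^{-1}).$$
*For each fixed $\varepsilon>0$, a polynomial-time algorithm has worst-case risk at most $(1+\varepsilon)\mathcal R$ for large $n$.*

Both upper bounds come from our analysis of fixed designs (Theorem 4.1), in which the variances may depend on the measurements. The algorithm needs no bound on $\beta$ or on the largest variance.

Here is the intuition behind $\sqrt{\log\kappa}$. The noise vectors of the good sources form a bump in the plane. The other sources can hide it under a plateau of height $A$, which leaves information about $1/(8\pi A)$. Since the total mass is $\kappa$, the plateau must fall off by radius about $\sqrt\kappa$. The cheapest way to fall off reveals information about $8\pi A/\log\kappa$. The least possible sum of these terms is $2/\sqrt{\log\kappa}$.

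The algorithm minimizes a loss that is dual to this construction. The loss is not convex, so we reach the right local minimum by starting with a very wide loss and halving its width. For this to work with $m$ nearly linear in $d$, each intermediate estimate must predict *every* measurement well. We prove this by conditioning on the lengths of the noise vectors. The error is then an odd function of their directions, and concentration on a product of spheres applies.

### 1.2 RELATED WORK

The strongest earlier regression result that we know in this model is due to Compton and Schramm [2026]. They treat $t=1$ with i.i.d. sub-Gaussian measurements and $\Sigma\approx I$. In polynomial time they achieve error $\tilde O((nd^3/m^4)^{1/6})$ for $m\gg d^{3/4}n^{1/4}$, and they give a nearly matching lower bound. Their error is about $(n/m)^{1/6}$ times the known-variance error $\sqrt{d/m}$. We show that a second observation reduces this factor to order $\log^{1/4}(en/m)$, and no further. For general oblivious outliers, d'Orsi et al. [2021] need $m\gg\sqrt{nd}$.

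Taking $X_i=I_t$ gives mean estimation in $\mathbb R^t$, studied by Chierichetti et al. [2014] and Diakonikolas et al. [2025]. Compton and Valiant [2024] discovered that two dimensions already give the known-variance rate up to logarithmic factors. That result is the closest precursor of ours.

Several of our ideas have classical origins. The duality between least Fisher information and minimax M-estimation is due to Huber [1964], and Bickel and Collins [1983] studied it for mixtures. The factor $t/(t-2)$ goes back to the common-mean problem of Neyman and Scott [1948]. It reflects Hardy's inequality, and our plateau is a version of the logarithmic cutoff that makes this inequality fail in the plane. Shrinking the width of a loss is graduated non-convexity [Blake and Zisserman, 1987]. Liang and Yuan [2020] and Compton and Schramm [2026] also work across many widths. Lei et al. [2018] used Poincaré-type inequalities to analyze M-estimators on fixed designs.

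## 2 PRELIMINARIES AND ASSUMPTIONS

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Set $L=\log n$, $\delta=L^{-2}$, and
$$S=\sum_iX_i^\top X_i,\qquad G=\sum_{\sigma_i\le1}X_i^\top X_i,\qquad F=\sum_i\frac{X_i^\top X_i}{1+\sigma_i^2},\qquad\|u\|_X=\max_i|X_iu|.$$
Constants $C,c_0>0$ and those hidden in $\lesssim$ depend only on the fixed parameters $t,\varepsilon,c$ and $K$. We always take $n$ sufficiently large.

**Assumptions.** In Theorem 1.1, all rows are independent, and those of $X_i$ are drawn from a distribution $\mathcal D_i$.

1. (Scaling) Each $\mathcal D_i$ is supported in the unit ball.
2. (Well-spread) Take one draw from each of any $2d$ distinct sources. With probability at least $0.9$, the resulting matrix has $d$-th singular value at least $c$.

For a fixed design we require only that $G$ is invertible and
$$\max_{i\in[n]}\|X_iG^{-1}X_i^\top\|\le L^{-8}.\tag{4}$$
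This implies $d\le n$, $S\preceq nG$ and $\|u\|_X^2\le u^\top Gu$. We always have $G/2\preceq F\preceq S$.

**Tools.** We use four standard results.

- **Matrix Bernstein** [Tropp, 2012]. Let $A_i$ be independent centered symmetric $d\times d$ matrices with $\|A_i\|\le b$ and $\|\sum\mathbb EA_i^2\|\le v$. Then $\Pr[\|\sum A_i\|\ge s]\le2d\exp(-s^2/(2v+2bs/3))$.
- **Products of spheres** [Ledoux, 2001, Chapter 5]. Let $Y$ be a Lipschitz function of a uniform point of $(\mathbb S^{t-1})^n$, with $t\ge2$. Then $\operatorname{Var}Y\lesssim\mathbb E|\nabla Y|^2$. If $|\nabla Y|\le b$ almost everywhere, then $\Pr[|Y-\mathbb EY|>s]\le2e^{-c_0s^2/b^2}$.
- **Minimax theorem** [Fan, 1953]. Let $f(p,y)$ be continuous and affine in $p$ on a compact convex set, and concave in $y$ on a convex set. Then $\sup_y\min_pf=\min_p\sup_yf$.
- **Van Trees** [Gill and Levit, 1995]. Suppose a smooth model has Fisher information at most $J$ for a scalar parameter. Under the prior $\frac2s\cos^2(\pi b/s)$ on $[-s/2,s/2]$, every estimator has mean squared error at least $1/(J+4\pi^2/s^2)$.

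## 3 CHOOSING THE LOSS

A *score* is a map $\psi(r)=h(|r|^2)\,r$ on $\mathbb R^t$, with $h\ge0$ of class $C^2$, such that $\psi$ and $D\psi$ are bounded. It is the gradient of the loss $\rho(r)=\frac12\int_0^{|r|^2}h$. For $Z\sim\mathcal N(0,I_t)$, define
$$a(\sigma)=\tfrac1t\mathbb E\operatorname{div}\psi(\sigma Z)=\tfrac1t\mathbb E\big[|Z|^2h(\sigma^2|Z|^2)\big],\qquad v(\sigma)=\tfrac1t\mathbb E|\psi(\sigma Z)|^2,\qquad q=2a-v.\tag{5}$$
The second expression for $a$ is Gaussian integration by parts. It shows that $a$ is nonnegative and monotone in $h$. Also, $q$ is concave in $\psi$. By rotation invariance, $\mathbb ED\psi(\sigma Z)=a(\sigma)I_t$, and $\psi(\sigma Z)$ has mean zero and covariance $v(\sigma)I_t$.

Our basic example is the Cauchy score $\psi_0(r)=r/(1+|r|^2)$. Jensen's inequality, under the law of $Z$ tilted by $|Z|^2/t$, gives
$$a_{\psi_0}(\sigma)\ge\frac1{1+(t+2)\sigma^2}.\tag{6}$$

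### 3.1 CERTIFICATES

We call $(\psi,\mu,\lambda)$ a *certificate* if $\mu,\lambda\ge0$ and
$$q(\sigma)\ge\mu\mathbf 1_{\sigma\le1}-\lambda\qquad\text{for all }\sigma\ge0.\tag{7}$$

**Lemma 3.1.** *For every certificate and every $\kappa\ge1$, we have $1/P_t(\kappa)\ge\mu-\lambda\kappa$.*

*Proof.* If $\nu$ is feasible in (2), then $\int q\,d\nu\ge\mu-\lambda\kappa$. Integrating by parts and completing the square gives
$$\int q\,d\nu=\frac1t\int\big(-2\psi\cdot\nabla f_\nu-|\psi|^2f_\nu\big)\le I(\nu).\qquad\square\tag{8}$$

Clearly $P_t$ is nondecreasing. A unit mass at $\sigma=1$ shows that $P_t\ge1$. By (6), $(s\psi_0,\,2s/(t+3),\,s^2)$ is a certificate, and taking $s$ small shows that $P_t(\kappa)<\infty$.

For $t\ge3$ and $\zeta>0$, the score $\psi(r)=(t-2)r/(\zeta+|r|^2)$ satisfies
$$2\operatorname{div}\psi-|\psi|^2=\frac{2t(t-2)\zeta+(t-2)^2|r|^2}{(\zeta+|r|^2)^2}\ge\frac{(t-2)^2}{\zeta+|r|^2}.\tag{9}$$
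Since $\mathbb E|Z|^{-2}=1/(t-2)$, letting $\zeta\to0$ gives certificates with $\lambda=0$ and $\mu\to(t-2)/t$. This proves the second part of (3).

### 3.2 NEARLY OPTIMAL SCORES

For $t=2$ there is an explicit choice. Given $\varepsilon\in(0,1/4)$, fix a nondecreasing $C^2$ function $\gamma$ that equals $1/(1-x)$ on $[0,1-\varepsilon]$ and is constant on $[1,\infty)$. With $T=\log\kappa/(1-2\varepsilon)$, set
$$\psi(r)=\frac{4(1-\varepsilon)}{\sqrt T}\,e^{-|r|^2/2}\,r+\frac4T\,\gamma\Big(\frac{\log(1+|r|^2)}T\Big)\frac r{1+|r|^2}.\tag{10}$$
The first term responds to the bump, and the second to the slope of the plateau.

**Lemma 3.2 (Two observations).** *Let $t=2$. For large $\kappa$, the score (10) belongs to a certificate with $\mu\le2/\sqrt T$ and $\mu-\lambda\kappa\ge2(1-3\varepsilon)/\sqrt{\log\kappa}$. Conversely, $1/P_2(\kappa)\le(2+o(1))/\sqrt{\log\kappa}$.*

The proof is in Appendix A. Together with Lemma 3.1, it gives the first part of (3). The next lemma, proved in Appendix B, covers all $t$ and $\kappa$.

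**Lemma 3.3 (General case).** *For $t\ge2$ and $\varepsilon\in(0,1)$ there is $K$ with the following property. For every $\kappa\ge1$, writing $P=P_t(\kappa)$, there is a certificate with*
$$\mu-\lambda\kappa\ge\frac{1-\varepsilon}P,\qquad\mu\le\frac KP,\tag{11}$$
$$\|D^j\psi(r)\|\le\frac K{P\,(1+|r|)^{1+j}}\quad(j=0,1,2),\qquad a(\sigma)\ge\frac1{KP^2(1+\sigma^2)}.\tag{12}$$
*The score either has the form (10) or comes from a finite list of piecewise rational maps that depends only on $t$ and $\varepsilon$.*

For $\kappa'\ge\kappa$, Lemma 3.1 and (11) give $P_t(\kappa)/P_t(\kappa')\ge1-\varepsilon-K(\kappa'/\kappa-1)$. Hence
$$P_t(\kappa')/P_t(\kappa)\to1\quad\text{uniformly as }\kappa'/\kappa\to1.\tag{13}$$

## 4 SHRINKING-WIDTH ALGORITHM

For a score $\psi=\nabla\rho$ and a width $w\ge1$, let
$$\Phi_{\psi,w}(b)=w^2\sum_i\rho\big((y_i-X_ib)/w\big).$$
The routine $\mathrm{Refine}(b,\psi,w)$ runs $O(d^2\log n)$ steps of the ellipsoid method to minimize $\Phi_{\psi,w}$ over $\{b':\|b'-b\|_X\le\delta w/2\}$. We will show that the objective is convex on this set with high probability.

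**Algorithm 1: Shrinking-Width Regression**

**Input:** Stacked data $(X,y)$, a ratio $\kappa\in[1,n]$, and an accuracy $\varepsilon\in(0,1)$.

1. Let $b$ be the ordinary least squares estimate.
2. Let $w_0$ be the least power of two that is at least $\max\{1,n^{14}|y-Xb|\}$.
3. For $w=w_0,w_0/2,\dots,1$, set $b\leftarrow\mathrm{Refine}(b,\psi_0,w)$.
4. Let $\psi$ be the score from Lemma 3.3 for $\kappa$ and $\varepsilon/3$.

**Output:** $\hat\beta=\mathrm{Refine}(b,\psi,1)$.

This takes $\mathrm{poly}(n)\log(2+|y|)$ arithmetic operations and evaluations of the loss and score.

**Theorem 4.1.** *Suppose a fixed design satisfies (4) and $S\preceq\kappa G$. There is an event $\mathcal E$ of probability at least $1-n^{-10}$ such that $M=\mathbb E[(\hat\beta-\beta)(\hat\beta-\beta)^\top\mathbf 1_{\mathcal E}]$ satisfies both*
$$M\preceq(1+\varepsilon)P_t(\kappa)\,G^{-1}\qquad\text{and}\qquad M\preceq C\,P_t(\kappa)^2\,F^{-1}.$$

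The second bound involves all the variances, so moderately noisy sources also reduce the error. Under (4), the choice $\kappa=n$ is always valid and requires no knowledge of $m$.

### 4.1 FOLLOWING THE LOCAL MINIMUM

Call $(\psi,w)$ *regular* if both of the following hold:

- $D^2\Phi_{\psi,w}(b)\succeq S/n^2$ whenever $\|b-\beta\|_X\le\delta w$.
- $\Phi_{\psi,w}$ has a critical point $b^*$ with $\|b^*-\beta\|_X\le\delta w/16$.

For a given score, define
$$g=\sum_iX_i^\top\psi(\eta_i),\qquad H=\sum_ia(\sigma_i)X_i^\top X_i,\qquad V=\mathbb E\,gg^\top=\sum_iv(\sigma_i)X_i^\top X_i.$$

**Lemma 4.2 (One width).** *Assume (4), and let $\psi$ satisfy (12) for some $1\le P\lesssim\sqrt L$. Then $(\psi,1)$ is regular on an event $\mathcal E_1$ of probability at least $1-n^{-20}$. Moreover, for every $u\in\mathbb R^d$,*
$$\mathbb E\Big[\big(u^\top(b^*-\beta-H^{-1}g)\big)^2\mathbf 1_{\mathcal E_1}\Big]\lesssim\frac{u^\top F^{-1}u}L.$$

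**Lemma 4.3 (All widths).** *Assume (4). With probability at least $1-n^{-11}$, the pair $(\psi_0,2^k)$ is regular for every integer $k\ge0$, and the least squares estimate satisfies $\|b-\beta\|_X\le\delta w_0/4$.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 4.1.* By (3), $P=P_t(\kappa)\lesssim\sqrt L$. Let $\mathcal E$ be the intersection of the events in the two lemmas.

Consider a call to Refine at width $w$ whose input satisfies $\|b-\beta\|_X\le\delta w/4$. Its feasible set contains $b^*$ and lies in the region of convexity. Thus $b^*$ is the unique minimizer.

In the coordinates $S^{1/2}(b'-b)/w$, the feasible set lies between balls of radii $\delta/2$ and $\delta\sqrt n/2$. The objective $\Phi_{\psi,w}/w^2$ is $O(\sqrt n)$-Lipschitz and $n^{-2}$-strongly convex there. The ellipsoid method [Grötschel et al., 1988] therefore returns $b'$ with $|S^{1/2}(b'-b^*)|\le w/n$. It follows that $\|b'-\beta\|_X\le\delta w/8$, which is what the next call needs. By induction, every call succeeds.

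Since $F\preceq S$, Lemma 4.2 and the triangle inequality give
$$(u^\top Mu)^{1/2}\le(u^\top H^{-1}VH^{-1}u)^{1/2}+C\,(u^\top F^{-1}u/L)^{1/2}.\tag{14}$$
Summing (7) against $X_i^\top X_i$ gives
$$Q:=2H-V\succeq\mu G-\lambda S.\tag{15}$$

So far we have not used $S\preceq\kappa G$. With it, (11) yields $Q\succeq(1-\varepsilon/3)G/P$. Expanding $(H^{-1}-Q^{-1})Q(H^{-1}-Q^{-1})\succeq0$ shows that $H^{-1}VH^{-1}\preceq Q^{-1}$. As $F^{-1}\preceq2G^{-1}$, the first bound follows from (14).

Finally, $Q\succeq0$ and (12) give $H^{-1}VH^{-1}\preceq2H^{-1}\preceq2KP^2F^{-1}$. This proves the second bound. $\square$

### 4.2 RANDOM MEASUREMENTS

*Upper bound in Theorem 1.1.* Form $\lfloor m/2d\rfloor$ disjoint groups of $2d$ good sources. By Hoeffding's inequality, with probability $1-o(1)$ at least half the groups satisfy the singular value bound in Assumption 2. Then $G\succeq\frac{c^2m}{8d}I$. Since $\|X_i\|^2\le t$, condition (4) holds.

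Condition on such a design, and run Algorithm 1 with $\kappa=n/m$ and $\varepsilon=1/2$. On good sources, $a\ge q/2\ge(\mu-\lambda)/2\ge1/(4P)$. Hence $\|H^{-1}\|\lesssim Pd/m$. By (15), $V\preceq2H+\lambda S$. Also $\lambda\le\mu/\kappa\lesssim m/(nP)$ and $\operatorname{tr}S\le tn$. Therefore
$$\operatorname{tr}(H^{-1}VH^{-1})\le2d\|H^{-1}\|+\lambda tn\|H^{-1}\|^2\lesssim Pd^2/m.$$
Since $\operatorname{tr}F^{-1}\lesssim d^2/m$, (14) gives $\operatorname{tr}M\lesssim Pd^2/m$. Markov's inequality and (3) finish the proof. $\square$

*Upper bound in Theorem 1.2.* By matrix Bernstein, with probability at least $1-n^{-10}$,
$$G\succeq(1-1/L)\,tm\Sigma,\qquad S\preceq(1+1/L)\,tn\Sigma,\qquad\max_i\|X_i\Sigma^{-1}X_i^\top\|\le tB.\tag{16}$$
Then (4) holds, and $S\preceq\kappa G$ for $\kappa=(1+3/L)n/m$. By Theorem 4.1, the risk is at most
$$\Big(\frac{(1+\varepsilon)P_t(\kappa)}{(1-1/L)\,tm}+2n^{-10}\Big)\operatorname{tr}(W\Sigma^{-1}).$$
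The bound follows from (13), since $\varepsilon$ is arbitrary. $\square$

Boundedness of $x$ is used only for (16). If $\Sigma^{-1/2}x$ is $O(1)$-sub-Gaussian, then (16) holds with the same probability for $B=C(d+\log n)$ [Vershynin, 2018, Theorem 4.6.1]. So Theorem 1.2 also covers Gaussian measurements.

## 5 A MATCHING LOWER BOUND

Change coordinates so that $\Sigma=I$ and $W$ is diagonal. Put $P=P_t(n/m)$ and $\kappa'=\max\{1,n/(m+m^{2/3})\}$. By (13), there is a measure $\nu$, feasible in (2) for $\kappa'$, with $I(\nu)\le(1+o(1))/P$.

Two adjustments preserve these properties. First, bring the total mass up to $\kappa'$ by adding an atom at a very large $\sigma$. Since $I$ is subadditive, this costs at most $\kappa'/\sigma^2$. Second, replace each $\sigma^2$ by $(\sigma^2+\tau)/(1+\tau)$, with $\tau=1/n$. This is a Gaussian convolution followed by a dilation. It makes $f_\nu$ smooth and multiplies $I$ by at most $1+\tau$.

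Draw the $\sigma_i$ independently from $\nu/\kappa'$. If $\kappa'=1$, all sources are good. Otherwise the number of good sources is binomial with mean at least $m+m^{2/3}$. In either case it is below $m$ with probability at most $e^{-m^{1/3}/4}$.

The noise vectors are now i.i.d. with the radial density $f_\nu/\kappa'$. The Fisher information for each coordinate of $\beta$ is
$$nt\,I(\nu)/\kappa'\le(1+o(1))\,tm/P.$$
Give the coordinates independent cosine-squared priors on $[-s/2,s/2]$, and clip an arbitrary estimator to this cube. Let $\mathcal L$ be the $W$-loss after clipping. It is at most the original loss, and at most $s^2\operatorname{tr}W$. Applying van Trees to each coordinate, conditionally on the others, gives
$$\mathbb E\mathcal L\ge\frac{\operatorname{tr}W}{(1+o(1))\,tm/P+4\pi^2/s^2}.\tag{17}$$

For Theorem 1.2, take $s=1$. We have $m/P\to\infty$. Variance vectors with too few good sources contribute at most $e^{-m^{1/3}/4}\operatorname{tr}W=o(\operatorname{tr}W/m)$. Hence $\mathcal R\ge(1-o(1))P\operatorname{tr}W/(tm)$, as required.

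For Theorem 1.1, take $s^2=P/(tm)$. By (17), the variable $\mathcal L/(s^2\operatorname{tr}W)\in[0,1]$ has mean at least $1/41$. It therefore exceeds $0.01$ with probability at least $0.014$. For some admissible $(\beta,\sigma)$, this probability is more than $0.01$. For Euclidean loss, $\operatorname{tr}W$ equals the trace of the original $\Sigma^{-1}$, which is at least $d^2$ because $\operatorname{tr}\Sigma\le1$. On this event the error is at least $0.1\,d\sqrt{P/(tm)}$. $\square$

## 6 CONCLUSION AND OPEN PROBLEMS

With at least two observations per source, unknown variances multiply the minimax risk by $P_t(n/m)$ to first order, and this factor can be approached in polynomial time. The factor is unbounded for $t=2$ and bounded for $t\ge3$.

We have not optimized the power of the logarithm in (4), and our results leave open the range $d\le m\ll d\log^8n$. The sharp constant uses knowledge of $n/m$ and of the variance threshold, and it would be useful to attain it without either. We also have no closed form for $\lim_{\kappa\to\infty}P_t(\kappa)$ when $t\ge3$.

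# Appendix

## A PROOF OF LEMMA 3.2

**The certificate.** Put $\alpha=4(1-\varepsilon)/\sqrt T$ and $\ell(z)=\frac4T\gamma(z/T)$. By (5), the first term of (10) contributes $\alpha/(1+\sigma^2)^2$ to $a(\sigma)$. The second contributes a nonnegative amount. Since $\sup|\psi|^2\lesssim1/T$,
$$q(\sigma)\ge\mu:=\alpha/2-C/T\qquad\text{for }\sigma\le1.$$

Now let $\sigma>0$ be arbitrary. A centered isotropic Gaussian is a mixture of uniform distributions on centered discs, so it suffices to treat discs. For $|r|=s$, write $z=\log(1+s^2)$ and
$$k(s)=s|\psi(r)|=\alpha s^2e^{-s^2/2}+\ell(z)\frac{s^2}{1+s^2}.$$
By the divergence theorem, the average of $\frac12(2\operatorname{div}\psi-|\psi|^2)$ over the disc of radius $s$ is $\Lambda(s)/s^2$, where
$$\Lambda(s)=2k(s)-\int_0^sk(u)^2\,\frac{du}u.$$
Expanding the square and using $dz=2s\,ds/(1+s^2)$ gives
$$\int_0^sk(u)^2\,\frac{du}u\le\frac{8(1-\varepsilon)^2}T+O(T^{-3/2})+\frac12\int_0^z\ell^2.\tag{18}$$
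We consider three ranges, with $T$ large.

1. Suppose $s\le1/\varepsilon$. Then $k(s)\gtrsim s^2/\sqrt T$, while $k(u)\lesssim u^2/\sqrt T$. So $\Lambda(s)\ge c_0s^2/\sqrt T-Cs^4/T\ge0$.

2. Suppose $s>1/\varepsilon$ and $z\le(1-\varepsilon)T$. Then $\ell(z)=4/(T-z)\le4/(\varepsilon T)$ and $\frac12\int_0^z\ell^2=2\ell(z)-8/T$. The right side of (18) is at most $2\ell(z)-8\varepsilon/T$. Hence
$$\Lambda(s)\ge\frac{8\varepsilon}T-\frac{2\ell(z)}{1+s^2}\ge0.$$

3. Suppose $z>(1-\varepsilon)T$. Since $(1-\varepsilon)T\ge(1+\varepsilon)\log\kappa$, (18) gives
$$\Lambda(s)/s^2\ge-C(1+z)e^{-z}/T\ge-C\kappa^{-1-\varepsilon}.$$

Thus (7) holds with $\lambda=C\kappa^{-1-\varepsilon}$. For large $\kappa$,
$$\mu-\lambda\kappa=(1-o(1))\frac{2(1-\varepsilon)\sqrt{1-2\varepsilon}}{\sqrt{\log\kappa}}\ge\frac{2(1-3\varepsilon)}{\sqrt{\log\kappa}}.$$

**The converse.** Now set $T=\log\kappa$ and $A=\sqrt T/(8\pi)$. Define
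$$U(r)=\frac1T\int_0^T\exp\big(-e^{-z}|r|^2/2\big)\,dz,\qquad f=\varphi_1+AU^2.$$
A product of centered Gaussian functions is again such a function, so $f=f_\nu$ for a measure with $\nu((0,1])\ge1$. Writing $p=e^{-z}$ and $p'=e^{-z'}$, Gaussian integration gives
$$\int U^2=\frac1{T^2}\iint\frac{2\pi\,dz\,dz'}{p+p'}\le\frac{4\pi\kappa}{T^2},\qquad\int|\nabla U|^2=\frac1{T^2}\iint\frac{4\pi pp'\,dz\,dz'}{(p+p')^2}\le\frac{4\pi}T.$$
Here we used $p+p'\ge2\sqrt{pp'}$ and $\int_{\mathbb R}pp'(p+p')^{-2}dz'=1$. The first bound shows that $\nu$ has mass at most $\kappa$ for large $\kappa$. Next,
$$\frac{|\nabla f|^2}f\le\frac{|\nabla\varphi_1|^2}f+4|\nabla\varphi_1|\frac{|\nabla U|}U+4A|\nabla U|^2.$$

We always have $|\nabla U|\le|r|U$. So on $|r|^2>\sqrt T$, the first two terms total at most $5|r|^2\varphi_1$, which integrates to $o(1/T)$.

On $|r|^2\le\sqrt T$, we have $U\ge1-|r|^2/(2T)=1-o(1)$ and $|\nabla U|\le|r|/T$. There the second term integrates to $O(1/T)$. Since $\int|\nabla\varphi_1|^2=1/(4\pi)$, the first integrates to at most $(1+o(1))/(4\pi A)$.

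Dividing by $t=2$,
$$I(\nu)\le\frac{1+o(1)}{8\pi A}+\frac{8\pi A}T+O(1/T)=\frac{2+o(1)}{\sqrt T}.\qquad\square$$

## B PROOF OF LEMMA 3.3

We first prove a duality statement in two settings. Fix $\bar\kappa\ge1$.

- Setting (a): $t\ge2$, $\omega(\sigma)=1$, and $p=1/P_t(\bar\kappa)$.
- Setting (b): $t\ge3$, $\omega(\sigma)=\min\{1,\sigma^{-2}\}$, and $p=\lim_{\kappa\to\infty}1/P_t(\kappa)$.

**Claim.** *For every $\tau\in(0,p)$ there are a compactly supported score and $\mu,\lambda\ge0$ with $q\ge\mu\mathbf 1_{\sigma\le1}-\lambda\omega$ and $\mu-\lambda\bar\kappa>p-\tau$.*

*Proof.* For a compactly supported score, $q(\sigma)=O(\sigma^{-t})$. So $q/\omega$ is continuous on $[0,\infty]$ and vanishes at $\infty$. Let $\tilde\nu$ range over the measures on $[0,\infty]$ of mass $\bar\kappa$ with $\tilde\nu([0,1])\ge1$. This set is convex and weakly compact. We show that each such measure satisfies
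$$\sup_\psi\int(q/\omega)\,d\tilde\nu\ge p,\tag{19}$$
where the supremum is over compactly supported scores.

Suppose first that $\tilde\nu$ has an atom at $0$. Take $0\le h\le h(0)=A$, with support shrinking to $\{0\}$. By (5) and dominated convergence, the integral tends to $2A\tilde\nu(\{0\})$. This is unbounded in $A$.

Otherwise, let $\nu=\tilde\nu/\omega$ on $(0,\infty)$. Then $f_\nu$ is smooth, positive and radially decreasing away from the origin. Take $\psi=-\chi\nabla f_\nu/f_\nu$, where $\chi$ is a smooth radial cutoff with values in $[0,1]$, supported in an annulus. By the identity in (8),
$$\int q\,d\nu=\frac1t\int(2\chi-\chi^2)\frac{|\nabla f_\nu|^2}{f_\nu}.$$
This increases to $I(\nu)$ as $\chi\uparrow1$. In setting (a), $I(\nu)\ge p$ by definition.

In setting (b), $\nu$ may have infinite mass. For $A\ge1$, write $f_\nu(r)e^{-|r|^2/(2A)}=f_{\nu_A}(r)$. To obtain $\nu_A$, multiply the mass at $\sigma$ by $(A/(A+\sigma^2))^{t/2}$ and move it to $\sigma\sqrt{A/(A+\sigma^2)}\le\sigma$. Thus $\nu_A$ is finite, and homogeneity of $I$ gives $I(\nu_A)\ge(A/(A+1))^{t/2}p$. By Minkowski's inequality,
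$$\sqrt{I(\nu_A)}\le\sqrt{I(\nu)}+\Big(\frac1{tA^2}\int|r|^2f_{\nu_A}\Big)^{1/2}\le\sqrt{I(\nu)}+\Big(\int\frac{d\nu}{A+\sigma^2}\Big)^{1/2}.$$
The last term tends to zero as $A\to\infty$, because $\int\omega\,d\nu<\infty$. Hence $I(\nu)\ge p$, and (19) holds.

By the minimax theorem, some score has $\min_{\tilde\nu}\int(q/\omega)\,d\tilde\nu>p-\tau$. Set
$$\lambda=-\min_{[0,\infty]}q/\omega,\qquad\mu=\lambda+\min_{[0,1]}q.$$
The minimum over $\tilde\nu$ equals $\mu-\lambda\bar\kappa$, which proves the claim. $\square$

By (5), a uniformly small change of $h$ on a fixed compact set changes $q/\omega$ uniformly little. We may therefore take $h$ to be a nonnegative $C^2$ spline with rational coefficients.

**Large $\kappa$, $t=2$.** Use Lemma 3.2 with a smaller accuracy parameter. By (3), $P$ is of order $\sqrt T$, and (11) follows. Differentiating (10) gives the first part of (12). The second follows from (6), since $\gamma\ge1$.

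**Large $\kappa$, $t\ge3$.** Use setting (b) with $\bar\kappa=1+t(t+1)/\tau$. By (8), $\mu-\lambda\le q(1)\le1$. Also $\mu\ge\lambda\bar\kappa$, so $\lambda\le\tau/(t(t+1))$.

By (9) and Jensen's inequality, the score $(t-2)\psi_0$ has $q\ge\omega/(t(t+1))$. By concavity, the score $(1-\tau)\psi+\tau(t-2)\psi_0$ has
$$q\ge(1-\tau)(p-\tau)\mathbf 1_{\sigma\le1}.$$
For small $\tau$, this one score satisfies (11) with $\lambda=0$ for all large $\kappa$. It satisfies (12) by (6) and the boundedness of $P_t$.

**Bounded $\kappa$.** It remains to cover an interval $[1,\kappa_0]$. For each $\kappa$ in it, use setting (a) with $\bar\kappa=\kappa$, and pass to the score $(1-\tau)\psi+\tau\psi_0$. Since $q_{\psi_0}\ge-1$, a small $\tau$ gives a certificate with $\mu-\lambda\kappa>(1-\varepsilon)/P_t(\kappa)$.

Because $I$ is convex, $1/P_t$ is convex. It is also nonincreasing, and hence upper semicontinuous on $[1,\infty)$. The strict inequality therefore persists in a neighborhood of $\kappa$. Finitely many such neighborhoods cover $[1,\kappa_0]$, and one constant $K$ serves all the corresponding scores. $\square$

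## C PROOF OF LEMMA 4.2

Replace $\psi$ by $P\psi$. This changes neither the critical points nor $H^{-1}g$. Change coordinates so that $F=I$. Then
$$\|X_i\|^2\le2L^{-8},\qquad H\succeq c_0L^{-1/2}I,\qquad\|D^j\psi(r)\|\lesssim(1+|r|)^{-1-j}.$$
Write $\eta_i=R_i\theta_i$, with the $\theta_i$ uniform on $\mathbb S^{t-1}$ and independent of the radii $R_i$.

**Step 1: Three matrix sums.** Let
$$M_j=\sum_i(1+R_i)^{-j}X_i^\top X_i,\qquad J_0=\sum_iX_i^\top D\psi(\eta_i)X_i,\qquad\Gamma=\|J_0-H\|.$$
The radius $R_i$ is at least the length of the first two coordinates of $\eta_i$. These have density at most $1/(2\pi\sigma_i^2)$. Hence
$$\mathbb E(1+R_i)^{-3}\lesssim\frac1{1+\sigma_i^2},\qquad\mathbb E(1+R_i)^{-2}\lesssim\frac L{1+\sigma_i^2}+n^{-2},$$
where the second bound splits the integral at radius $n$. It follows that $\|\mathbb EM_3\|\lesssim1$ and $\|\mathbb EM_2\|\lesssim L$. Also $\mathbb EJ_0=H$.

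In each of $M_2,M_3,J_0$, the summands have norm $O(L^{-8})$. The matrix variance is $O(L^{-8}\|\mathbb EM_4\|)=O(L^{-8})$. By matrix Bernstein, except with probability $6ne^{-c_0L^4}$, we have $\Gamma\le\delta/2$ and
$$\|M_3\|\le C,\qquad\|M_2\|\le CL.\tag{20}$$
Condition (20) involves only the radii. Fix radii that satisfy it. All gradients below are taken in $\theta\in(\mathbb S^{t-1})^n$.

**Step 2: A modified equation.** Choose a smooth odd map $\xi:\mathbb R^t\to\mathbb R^t$ such that $\xi(e)=e$ for $|e|\le\delta$, $|\xi(e)|\le\min\{|e|,2\delta\}$, and $\|D\xi\|\le1$. For $\Delta\in\mathbb R^d$, write $e_i=X_i\Delta$ and $\xi_i=\xi(e_i)$. Define
$$\Psi(\theta,\Delta)=\sum_iX_i^\top\big[\psi(\eta_i-\xi_i)-D\psi(\eta_i)(e_i-\xi_i)\big].$$
When $\|\Delta\|_X\le\delta$, this is the negative gradient of $\Phi_{\psi,1}$ at $\beta+\Delta$. For every $\Delta$,
$$J:=-D_\Delta\Psi=J_0+\sum_iX_i^\top\big[D\psi(\eta_i-\xi_i)-D\psi(\eta_i)\big]D\xi(e_i)X_i.$$
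The bracket has norm $O(\delta(1+R_i)^{-3})$. By Cauchy–Schwarz and (20), $\|J-J_0\|\lesssim\delta$. So on the open set $\mathcal O=\{\Gamma<3\delta\}$, for every $\Delta$,
$$\tfrac12(J+J^\top)\succeq\tfrac12H,\qquad\|J^{-1}\|\lesssim\sqrt L,\qquad\|J^{-1}-H^{-1}\|\lesssim L\delta.\tag{21}$$

Thus $-\Psi(\theta,\cdot)$ is strongly monotone and has a unique zero $\Delta(\theta)$. By the implicit function theorem, this zero is $C^1$ on $\mathcal O$. Since $\Psi(\theta,0)=g$, both $|\Delta|$ and $|H^{-1}g|$ are $O(\sqrt L\,|g|)=O(n)$.

Finally, $\Gamma$ is even in $\theta$, and $\Psi(-\theta,-\Delta)=-\Psi(\theta,\Delta)$. So $\Delta(\theta)$ is odd.

**Step 3: Gradients.** Put $N=\|\Delta(\theta)\|_X$. The derivative of $\Psi$ in $\theta_i$ along a tangent vector $\dot\theta$ is $X_i^\top A_i\dot\theta$, where
$$A_i\dot\theta=R_i\big(D\psi(\eta_i-\xi_i)\dot\theta-D^2\psi(\eta_i)[\dot\theta,e_i-\xi_i]\big),\qquad\|A_i\|\lesssim\frac{1+N}{1+R_i}.$$
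The corresponding derivative of $\Delta$ is $J^{-1}X_i^\top A_i\dot\theta$. By (20) and (21),
$$|\nabla(u^\top\Delta)|\lesssim(1+N)\,\|M_2\|^{1/2}\,|J^{-\top}u|\lesssim(1+N)L|u|.\tag{22}$$
The function $N$ is the maximum of $u^\top\Delta$ over $u=X_i^\top z$ with $|z|=1$. These vectors have length $O(L^{-4})$. So $N$ is locally Lipschitz on $\mathcal O$, with $|\nabla N|\lesssim(1+N)L^{-3}$ almost everywhere.

For a unit vector $u$,
$$|\nabla(u^\top J_0u)|^2\lesssim\sum_i(1+R_i)^{-4}|X_iu|^4\lesssim L^{-8}.$$
Hence $\Gamma$ is Lipschitz, with $|\nabla\Gamma|\lesssim L^{-4}$.

**Step 4: The zero solves the original equation.** Let $\chi$ equal $1$ on $[0,\delta]$, equal $0$ on $[2\delta,\infty)$, and be linear in between. For each of the $tn$ rows $x$ of the design, set
$$Y_x=\chi(\Gamma)\,\frac{x^\top\Delta}{\delta+N},$$
extended by zero outside $\mathcal O$. This function is Lipschitz and odd, so it has mean zero. Since $|x^\top\Delta|\le N$, Step 3 gives
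$$|\nabla Y_x|\lesssim\frac{L^{-4}}\delta+\frac{(1+N)L^{-3}}{\delta+N}\lesssim\frac1L.$$
By concentration on spheres, all $|Y_x|\le1/(20\sqrt t)$, except with probability $2tne^{-c_0L^2}$. If also $\Gamma\le\delta/2$, then $N/(\delta+N)\le1/20$, and so $N\le\delta/16$.

Let $\mathcal E_1$ be the event that (20) holds, $\Gamma\le\delta/2$, and $N\le\delta/16$. It has probability at least $1-n^{-20}$. On this event, $b^*=\beta+\Delta$ is a critical point.

By (21), the Hessian for the original score is at least $H/(2P)$ throughout $\|b-\beta\|_X\le\delta$. Since $F\succeq S/(2n)$, we have $H/(2P)\succeq S/n^2$. This proves regularity.

**Step 5: The remainder.** For a unit vector $u$, let
$$Y=\chi(\Gamma)\,\chi(N)\,u^\top(\Delta-H^{-1}g),$$
again extended by zero. It is Lipschitz and odd. The bounds in Steps 2 and 3 give $|\nabla Y|\lesssim n$ almost everywhere.

Near a point of $\mathcal E_1$, both cutoffs equal $1$ and $\xi_i=e_i$. There the derivative of $Y$ in $\theta_i$ along $\dot\theta$ is
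$$R_i\,u^\top J^{-1}X_i^\top\big[D\psi(\eta_i-e_i)-D\psi(\eta_i)\big]\dot\theta+R_i\,u^\top(J^{-1}-H^{-1})X_i^\top D\psi(\eta_i)\dot\theta.$$
Consequently, on $\mathcal E_1$,
$$|\nabla Y|^2\lesssim\|M_2\|\big(\delta^2\|J^{-1}\|^2+\|J^{-1}-H^{-1}\|^2\big)\lesssim L^3\delta^2=1/L.$$
Apply the Poincaré inequality given the radii, and integrate over the radii satisfying (20). This gives
$$\mathbb E[Y^2\mathbf 1_{\mathcal E_1}]\lesssim1/L+n^2\Pr[\mathcal E_1^c]\lesssim1/L.$$
Undoing the change of coordinates proves the lemma. $\square$

## D PROOF OF LEMMA 4.3

Except with probability $n^{-13}$, every source satisfies
$$n^{-7}\sigma_i\le|\eta_i|\le n\sigma_i.\tag{23}$$
To analyze a width $w\ge1$, divide $y$, $\beta$ and all $\sigma_i$ by $w$. This reduces to width 1. It can only enlarge $G$, so (4) remains valid.

**Widths near a noise level.** At most $O(nL)$ powers of two lie within a factor $n^{10}$ of some $\sigma_i$. The score $\psi_0$ satisfies (12) with $P=1$. By Lemma 4.2, all these widths are regular except with probability $O(Ln^{-19})$.

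**All other widths.** These are regular whenever (23) holds. After rescaling, each good source has $|\eta_i|\le n^{-9}$, and each other source has $|\eta_i|\ge n^3$. For $\|b-\beta\|_X\le\delta$, this gives
$$D^2\Phi_{\psi_0,1}(b)\succeq(1-O(\delta^2))G-Cn^{-6}S\succeq G/2\succeq S/n^2.$$
Also $|\psi_0(\eta_i)|\le n^{-3}$ for all $i$. Whenever $\|u\|_X=\delta/16$, we therefore have
$$\Phi_{\psi_0,1}(\beta+u)-\Phi_{\psi_0,1}(\beta)\ge\tfrac14\|u\|_X^2-n^{-2}\|u\|_X>0.$$
So the minimum over $\|u\|_X\le\delta/16$ is attained in the interior, at a critical point.

**Initialization.** Let $\Pi=XS^{-1}X^\top$. By (4), its diagonal entries are at most $1/2$. Consider an observation from a source with the largest noise level $\sigma_{\max}$. Its least squares residual is a centered Gaussian with variance at least $\sigma_{\max}^2/4$. Hence $|y-Xb|\ge n^{-12}\sigma_{\max}$, except with probability $2n^{-12}$. Together with (23), this gives
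$$\|b-\beta\|_X\le|\Pi\eta|\le n^{3/2}\sigma_{\max}\le w_0/\sqrt n\le\delta w_0/4.$$
The failure probabilities sum to less than $n^{-11}$. $\square$
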